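# A Regularized L-M Method for Nonmonotone Generalized Complementarity Problems over a Polyhedral Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized nonlinear complementarity problem (GNCP) over a polyhedral cone is studied through the Fischer–Burmeister reformulation of Wang, Ma and Zhang. A sign condition on certain determinants, which requires neither monotonicity nor invertibility of the two mappings, ensures that a stationary point of the merit function is a solution. If the description of the cone has a Slater point, the condition is also necessary for this conclusion to survive translation and scaling of the data. Suppose that the condition holds everywhere, that an auxiliary mapping is coercive, and that the set of solutions with their multipliers is nonempty and bounded (nonempty suffices in the monotone case). Then a regularized Levenberg–Marquardt (L-M) method generates, from any starting point, a bounded sequence whose accumulation points are solutions. If the Jacobians are locally Lipschitz and a local error bound holds at one of these points, the whole sequence converges Q-quadratically, even to a degenerate and nonisolated solution. All but finitely many iterations then solve a single linear system. The others may involve a combinatorial search.

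**Key Words.** GNCP, Stationary point, Regularization, Error bound, Quadratic convergence.

**AMS Classification.** 65H10, 90C33, 90C30.

## 1. Introduction

Let $F,G:R^n\to R^n$ be continuously differentiable, and let
$$\mathcal K=\{v\in R^n\mid Av\ge0,\ Bv=0\},\qquad \mathcal K^\circ=\{A^\top\lambda+B^\top\nu\mid \lambda\in R^s_+,\ \nu\in R^t\}$$
be a polyhedral cone and its dual. Here $A\in R^{s\times n}$ and $B\in R^{t\times n}$, and $t=0$ is allowed. After deleting dependent rows, we assume that $B$ has full row rank. The problem GNCP$(F,G,\mathcal K)$ asks for a point $x$ with
$$F(x)\in\mathcal K,\qquad G(x)\in\mathcal K^\circ,\qquad F(x)^\top G(x)=0. \tag{1}$$

Merit functions for (1) were studied in [18] for the orthant and in [1] for polyhedral cones. Wang, Ma and Zhang [29] used the Fischer function $\phi(p,q)=\sqrt{p^2+q^2}-p-q$, whose componentwise version we denote by $\Phi$. For $z=(x,\lambda,\nu)$ put
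$$a=a(x)=AF(x),\qquad h(z)=\begin{pmatrix}BF(x)\\ G(x)-A^\top\lambda-B^\top\nu\end{pmatrix},\qquad \Psi(z)=\begin{pmatrix}\Phi(a,\lambda)\\ h(z)\end{pmatrix},$$
and let $r=\|\Psi\|$, $f=\frac12r^2$ and $S=\Psi^{-1}(0)$. The solutions of (1) are the $x$-parts of the points of $S$. We say that the *local error bound* holds at $z^*\in S$ if, for some $\kappa>0$,
$$\operatorname{dist}(z,S)\le\kappa\,r(z)\qquad\text{for all } z \text{ near } z^*. \tag{2}$$

The convergence theory of the L-M method in [29] starts from an accumulation point $z^*$, whose existence is assumed. This point is shown to be a solution under the condition

**(PD)** $F'(x^*)$ is nonsingular and $G'(x^*)F'(x^*)^{-1}$ is positive definite on $\ker B$.

Quadratic convergence is obtained if all generalized Jacobians of $\Psi$ at the solution are nonsingular, or if (PD), (2) and nondegeneracy hold together [29, Theorems 5.2 and 5.3]. Conditions for bounded level sets are left there as a question. Smoothing methods for the same problem appear in [20], [21].

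More is known in special settings. For a $P_0$-function on an orthant or a box, regularization methods converge globally when the solution set is nonempty and bounded [10], [23], [26]. These results use the product structure of the set and concern the case $F(x)=x$.

Fast local convergence at degenerate solutions has been obtained by active-set methods for isolated solutions [7] and for monotone problems [6]. At nonisolated solutions, the LP-Newton and constrained L-M methods converge quadratically under error bounds for the individual branches of the solution set, at the price of a linear or quadratic program in each step [14]; see also [2]. The method of [4] needs semismoothness that is uniform along the solution set, and that of [19] needs positive semidefinite Jacobians at the solutions.

The present paper is based on the following matrix and mapping:
$$N(x,D)=\begin{pmatrix}BF'(x)&0\\ G'(x)+A^\top DAF'(x)&-B^\top\end{pmatrix},\qquad \Theta(x,\nu)=\begin{pmatrix}BF(x)\\ G(x)+A^\top AF(x)-B^\top\nu\end{pmatrix}.$$

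**Definition 1.1.** The *$P_0$-condition* holds at $x$ if $N(x,D)$ is nonsingular for every positive definite diagonal matrix $D$.

Our global results use two assumptions.

**(A1)** The $P_0$-condition holds at every $x\in R^n$.

**(A2)** $\Theta$ is coercive, that is, $\|\Theta(x,\nu)\|\to\infty$ as $\|(x,\nu)\|\to\infty$.

The second follows from the first for affine problems, and also when $F(x)=x$ and $\mathcal K$ is pointed. We prove the following.

1. The $P_0$-condition can replace (PD). If the description of $\mathcal K$ has a Slater point, it is the weakest replacement that is unaffected by translating $F,G$ and scaling the rows of $A$ (Theorem 4.1).
2. Suppose that (A1) and (A2) hold and that $S$ is nonempty and bounded, or nonempty in the monotone case. Then a modified L-M method produces, from every starting point, a bounded sequence whose accumulation points are solutions (Theorem 5.3).
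3. If $F'$ and $G'$ are locally Lipschitz, the error bound (2) alone gives local Q-quadratic convergence of this method, eventually with one linear system per iteration (Theorem 5.2).

To our knowledge, the second result is the first extension of the $P_0$ convergence theory to arbitrary polyhedral cones, and it allows both $F'$ and $G'$ to be singular everywhere. The third removes (PD) and nondegeneracy from the hypotheses of [29, Theorem 5.3] and does not need the branchwise bounds of [14].

Norms are Euclidean, minima of vectors are componentwise, and $\partial$ denotes Clarke's generalized Jacobian. We write $A_J$ for the rows of $A$ indexed by $J$, and $B^+=B^\top(BB^\top)^{-1}$.

## 2. Preliminaries

We use the following known properties of $\phi$ [12], [28].

**Lemma 2.1.** *The function $\phi$ is Lipschitz, $\psi=\frac12\phi^2$ is continuously differentiable, and*
$$\tfrac12|\min\{p,q\}|\le|\phi(p,q)|\le4|\min\{p,q\}|.$$
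*Every element of $\partial\phi(p,q)$ has nonpositive components, not both zero. If $\phi(p,q)\neq0$, then $\phi$ is differentiable at $(p,q)$ and both partial derivatives are negative.*

For $0\le\varepsilon\le\frac12$ define
$$\Psi_\varepsilon(z)=\begin{pmatrix}\Phi(a+\varepsilon\lambda,\ \lambda+\varepsilon a)\\ h(z)\end{pmatrix},\qquad f_\varepsilon=\tfrac12\|\Psi_\varepsilon\|^2 .$$
Symmetric perturbations of this kind were used for the orthant in [17].

**Lemma 2.2.** *Every $V\in\partial\Psi_\varepsilon(z)$ has the form*
$$V=\begin{pmatrix}D_aAF'(x)&D_b&0\\ BF'(x)&0&0\\ G'(x)&-A^\top&-B^\top\end{pmatrix} \tag{3}$$
*with diagonal $D_a,D_b$, and $\nabla f_\varepsilon(z)=V^\top\Psi_\varepsilon(z)$. The $i$th diagonal entries of $D_a$ and $D_b$ are negative if $\varepsilon>0$ or if $[\Psi_\varepsilon(z)]_i\ne0$. Any matrix (3) with negative definite diagonal $D_a,D_b$ is nonsingular if and only if $N(x,D_b^{-1}D_a)$ is.*

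*Proof.* By the chain rule, the $i$th entries are $\xi+\varepsilon\eta$ and $\eta+\varepsilon\xi$, where $(\xi,\eta)$ is a generalized gradient of $\phi$. So the first assertions follow from Lemma 2.1. For the last one, use the first block row to eliminate the $\lambda$-part of a null vector. □

**Lemma 2.3.** *A polynomial $\sum_Jc_J\prod_{i\in J}D_i$, where $J$ runs over the subsets of $\{1,\dots,s\}$, has no zero with all $D_i>0$ if and only if the $c_J$ are not all zero and no two have opposite signs.*

*Proof.* Sufficiency is clear. If $c_J\neq0$, take $D_i=\tau$ on $J$ and $D_i=1/\tau$ off $J$. For large $\tau$ the polynomial has the sign of $c_J$. Since the positive orthant is connected, necessity follows. □

In particular, if $M+D$ is nonsingular for all positive definite diagonal $D$, then $M$ is a $P_0$-matrix, that is, all its principal minors are nonnegative. A continuously differentiable map $g:R^m\to R^m$ whose Jacobian is everywhere a $P_0$-matrix is a $P_0$-function [22]. This means that for $w\neq u$ there is an index $j$ with $w_j\ne u_j$ and $(w_j-u_j)(g_j(w)-g_j(u))\ge0$. The next lemma is a parametric form of an argument in [10].

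**Lemma 2.4.** *Let $g:R^m\times R^l\to R^m$ be continuously differentiable. Suppose that $g_w(w,e)+D$ is nonsingular for all $(w,e)$ and all positive definite diagonal $D$, and let $c>0$. If $\{e^k\}$ and $\{cw^k+g(w^k,e^k)\}$ are bounded, then so is $\{w^k\}$.*

*Proof.* Otherwise, pass to a subsequence on which $|w_i^k|\to\infty$ for $i$ in a nonempty set $J$ and the other components are bounded. Let $u^k$ be $w^k$ with the components in $J$ replaced by zero. As $g(\cdot,e^k)$ is a $P_0$-function, on a further subsequence there is a fixed $j\in J$ with $w_j^k\,(g_j(w^k,e^k)-g_j(u^k,e^k))\ge0$. Hence
$$|cw_j^k+g_j(w^k,e^k)|\ge c|w_j^k|-|g_j(u^k,e^k)|\to\infty,$$
a contradiction. □

Finally, we recall the global inversion theorem. It combines Clarke's inverse function theorem [5] with the fact that a coercive local homeomorphism of $R^m$ is a homeomorphism [11].

**Lemma 2.5.** *A coercive, locally Lipschitz map of $R^m$ into itself whose generalized Jacobians are all nonsingular is a homeomorphism onto $R^m$.*

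## 3. Existence and Uniqueness of the Regularized Solutions

Neither $F$ nor $G$ can serve as a coordinate system in general. We use $a+\lambda$ instead, as in Minty's parametrization of a monotone graph. In these coordinates the problem acquires the product structure that $\mathcal K$ lacks.

**Theorem 3.1.** *Under (A1) and (A2), the map $\mathcal R(z)=(a+\lambda,h(z))$ is a $C^1$-diffeomorphism of $R^{n+s+t}$. For each $\varepsilon\in(0,\frac12]$, the map $\Psi_\varepsilon$ is a homeomorphism of $R^{n+s+t}$. In particular, it has exactly one zero, and all level sets of $f_\varepsilon$ are bounded.*

*Proof.* Since $\Theta'(x,\nu)=N(x,I)$, Lemma 2.5 shows that $\Theta$ is a $C^1$-diffeomorphism. Now $h(z)=\Theta(x,\nu)-(0,A^\top(a+\lambda))$. So $\mathcal R(z)=(w,e)$ is equivalent to
$$(x,\nu)=\Theta^{-1}\big(e+(0,A^\top w)\big),\qquad\lambda=w-a(x).$$
This proves the first assertion.

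For $P\subseteq\{1,\dots,s\}$ define $g^P(w,e)\in R^s$ by evaluating at $z=\mathcal R^{-1}(w,e)$ the quantities
$$g^P_i=a_i\quad(i\in P),\qquad g_i^P=\lambda_i\quad(i\notin P).$$
We claim that $g^P$ satisfies the hypothesis of Lemma 2.4. Suppose that $(g^P_w+D)\dot w=0$ with $D$ positive definite and diagonal. Put $\dot z=(\dot x,\dot\lambda,\dot\nu)=\mathcal R'(z)^{-1}(\dot w,0)$ and $\dot a=AF'(x)\dot x$. Then $\dot a+\dot\lambda=\dot w$, $h'(z)\dot z=0$, and
$$(1+D_i)\dot a_i+D_i\dot\lambda_i=0\quad(i\in P),\qquad D_i\dot a_i+(1+D_i)\dot\lambda_i=0\quad(i\notin P).$$
Thus $\dot z$ is a null vector of a matrix (3) with negative definite $D_a,D_b$. By (A1) and Lemma 2.2, $\dot z=0$. Hence $\dot w=0$, as claimed.

Suppose now that $\|z^k\|\to\infty$ while $\Psi_\varepsilon(z^k)$ is bounded, and let $(w^k,e^k)=\mathcal R(z^k)$. Then $\{e^k\}$ is bounded. Observe that
$$a+\varepsilon\lambda=\varepsilon w+(1-\varepsilon)a,\qquad \lambda+\varepsilon a=\varepsilon w+(1-\varepsilon)\lambda .$$
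On a subsequence, the minimum of these two vectors equals $\varepsilon w^k+(1-\varepsilon)g^P(w^k,e^k)$ for a fixed $P$. This minimum is bounded by Lemma 2.1. By Lemma 2.4, $w^k$ is bounded on the subsequence, and so is $z^k=\mathcal R^{-1}(w^k,e^k)$. This contradiction shows that $\Psi_\varepsilon$ is coercive. Lemmas 2.2 and 2.5 complete the proof. □

The next theorem addresses the level set question of [29]. Its connectedness argument comes from the theory of weakly univalent maps [15], [23].

**Theorem 3.2.** *Suppose that (A1) and (A2) hold and $S\neq\emptyset$. Then $S$ is bounded if and only if there is $\eta\in(0,\frac12]$ for which the set*
$$\{z\mid \|\Psi_\varepsilon(z)\|\le\eta\ \text{ for some }\varepsilon\in[0,\eta]\}$$
*is bounded. In that case all sufficiently low level sets of $f$ are bounded.*

*Proof.* The displayed set contains $S$, which gives one direction. For the other, let $\Omega$ be an open ball containing $S$, and let $4m>0$ be the minimum of $r$ on its boundary. Choose $0<\eta\le\min\{m,\frac12\}$ such that $\|\Psi_\varepsilon-\Psi\|\le m$ on $\bar\Omega$ for all $\varepsilon\le\eta$.

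For $0<\varepsilon\le\eta$, the set $C_\varepsilon=\{z\mid\|\Psi_\varepsilon(z)\|\le2m\}$ is connected by Theorem 3.1. It contains $S$ and misses the boundary of $\Omega$, so $C_\varepsilon\subseteq\Omega$. Finally, a point with $r(z)\le\eta$ lies in $C_\varepsilon$ for all small $\varepsilon>0$, and hence in $\Omega$. □

Consider the Slater condition

**(SC)** $Av_0>0$ and $Bv_0=0$ for some $v_0$.

Every polyhedral cone has a description satisfying (SC): move into $B$ the inequalities that hold with equality on all of $\mathcal K$, and delete dependent rows. (The $P_0$-condition always refers to the description in use.) Under (SC), the identity $v_0^\top G(x)=(Av_0)^\top\lambda$ holds on $S$. It shows that $S$ is bounded exactly when the solution set of (1) is bounded.

Let the columns of $Z$ form an orthonormal basis of $\ker B$. If $F'(x)$ is nonsingular and $M=G'(x)F'(x)^{-1}$, then
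$$N(x,D)\text{ is nonsingular}\iff Z^\top(M+A^\top DA)Z\text{ is nonsingular}. \tag{4}$$
In particular, (PD) implies the $P_0$-condition at $x^*$.

**Lemma 3.1.** *Assumptions (A1) and (A2) hold in each of the following cases.*

(a) *(A1) holds and $F,G$ are affine.*

(b) *(A1) holds, $F$ is a $C^1$-diffeomorphism of $R^n$, and $\mathcal K$ is pointed.*

(c) *$F$ is bijective and Lipschitz, and $(F(x)-F(y))^\top(G(x)-G(y))\ge\mu\|x-y\|^2$ for some $\mu>0$ and all $x,y$.*

*Proof.* In case (a), $\Theta$ is an invertible affine map. In case (c), $(F'(x)u)^\top G'(x)u\ge\mu\|u\|^2$ for all $x,u$. So (PD) holds everywhere, (A1) follows, and $F$ is a diffeomorphism.

In cases (b) and (c), put $T=G\circ F^{-1}$ and $\hat A=AZ$, and write $F(x)=B^+b+Z\xi$. If $\Theta(x^k,\nu^k)$ is bounded, then so are $b^k$ and
$$Z^\top T(B^+b^k+Z\xi^k)+\hat A^\top\hat A\xi^k. \tag{5}$$
It suffices to bound $\xi^k$, since this bounds $x^k$ and then $\nu^k$. In case (c) this follows from (5), because $T$ is strongly monotone.

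In case (b), $\hat A$ has full column rank. If $\ker B=\{0\}$ there is nothing to prove. Otherwise split the rows of $\hat A$ into an invertible block $\hat A_1$ and the remaining block $\hat A_2$. Put $w=\hat A_1\xi$ and
$$g(w,b)=\hat A_1^{-\top}\big[Z^\top T(B^+b+Z\xi)+\hat A_2^\top\hat A_2\xi\big].$$
Then
$$g_w+D=\hat A_1^{-\top}\big[Z^\top T'Z+\hat A_1^\top D\hat A_1+\hat A_2^\top\hat A_2\big]\hat A_1^{-1}$$
is nonsingular by (A1) and (4). By (5), $w^k+g(w^k,b^k)$ is bounded, and Lemma 2.4 applies. □

Case (c) is the setting of the existence theorem [29, Theorem 3.2].

## 4. Stationary Point and Nonsingularity Conditions

For $J\subseteq\{1,\dots,s\}$ let
$$\Delta_J(x)=\det\begin{pmatrix}BF'(x)&0&0\\ G'(x)&-B^\top&-A_J^\top\\ A_JF'(x)&0&0\end{pmatrix}.$$
The sufficiency part of the next theorem follows the pattern of [9], [12].

**Theorem 4.1.** *For a point $x$, consider the following statements.*

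(a) *The $P_0$-condition holds at $x$.*

(b) *The numbers $\Delta_J(x)$ are not all zero, and no two have opposite signs.*

(c) *Let $c,d\in R^n$ and a positive definite diagonal $\Gamma$ be arbitrary. If some $(x,\lambda,\nu)$ is a stationary point of the merit function formed from the data $(F+c,G+d,\Gamma A,B)$, then $x$ solves GNCP$(F+c,G+d,\mathcal K)$.*

*Then (a) and (b) are equivalent. They imply (c), and the stationary point is then a zero of that merit function. Under (SC), all three statements are equivalent.*

*Proof.* We omit the argument $x$ of the Jacobians. Taking a Schur complement, and then expanding by linearity in the last $s$ rows, gives
$$\det N(x,D)=\det\begin{pmatrix}BF'&0&0\\ G'&-B^\top&-A^\top\\ DAF'&0&I\end{pmatrix}=\sum_J\Delta_J(x)\prod_{i\in J}D_i .$$
Hence (a) and (b) are equivalent by Lemma 2.3.

Assume (a). This statement is unaffected by $c,d,\Gamma$, so it suffices to treat the original data. At a stationary point, $V^\top\Psi(z)=0$ with $V$ as in (3). For each $i\le s$ with $\Psi_i(z)=0$, replace the $i$th diagonal entries of $D_a$ and $D_b$ by $-1$. This does not change $V^\top\Psi(z)$. The new matrix is nonsingular by Lemma 2.2, so $\Psi(z)=0$.

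Now assume (SC), and let $N(x,D)$ be singular for some positive definite diagonal $D$. There is a nonzero $(u,w)\in R^t\times R^n$ with
$$F'^\top(B^\top u+A^\top DAw)+G'^\top w=0,\qquad Bw=0. \tag{6}$$
We may scale $(u,w)$ to be as small as we wish. Then $v=v_0+B^+u$ satisfies $Bv=u$, and $\alpha=Av$ is positive and close to $Av_0$.

For $\alpha_i>0$, Lemma 2.1 shows that both partial derivatives of $\psi$ at $(\alpha_i,b)$ have the sign of $b$. Since $w$ is small, the intermediate value theorem gives $b_i\in[-1,1]$ with
$$\partial_2\psi(\alpha_i,b_i)=(Aw)_i .$$
The numbers $b_i$, $(Aw)_i$ and $\partial_1\psi(\alpha_i,b_i)$ have the same sign. So we can choose $\gamma_i>0$ with
$$\gamma_i^2\,\partial_1\psi(\alpha_i,b_i)=D_i(Aw)_i .$$
Put
$$\Gamma=\operatorname{diag}(\gamma_i),\quad\lambda=\Gamma b,\quad\nu=0,\quad c=v-F(x),\quad d=w+A^\top\Gamma\lambda-G(x).$$

For the new data, $h=(u,w)$ and the arguments of $\psi$ are $\gamma_i(\alpha_i,b_i)$. The gradient of $\psi$ is positively homogeneous of degree one. Therefore the gradients of the merit function with respect to $x$, $\lambda$ and $\nu$ are
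$$F'^\top(A^\top DAw+B^\top u)+G'^\top w,\qquad \Gamma Aw-\Gamma Aw,\qquad -Bw .$$
All three vanish by (6).

Suppose that $x$ solved the new problem. Then $u=Bv=0$, so $w\ne0$. Since $Av>0$, the vector $G(x)+d$ would lie in the range of $B^\top$ and be orthogonal to $w$. But
$$w^\top(G(x)+d)=\|w\|^2+\sum_i\gamma_i^2b_i(Aw)_i>0 .$$
So (c) fails. □

Combining this with [29, Theorem 5.1] gives a result for the unmodified method.

**Corollary 4.1.** *Every accumulation point of Algorithm 5.1 of [29] at which the $P_0$-condition holds belongs to $S$.*

By (4), the $P_0$-condition holds, for instance, if $F'(x)$ is nonsingular, $M$ is positive semidefinite on $\ker B$, and $\mathcal K$ is pointed. For $A=I$ and $t=0$ it is the $W_0$-property of a pair of matrices [27]. If also $F(x)=x$, it says that $G'(x)$ is a $P_0$-matrix. Statement (b) is related to Robinson's coherent orientation [25], but it allows zero determinants and involves all index sets.

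**Remark 4.1.** Theorem 4.2 of [29] asserts that all $V\in\partial\Psi(z)$ are nonsingular if $F',G'$ are nonsingular and $AF'G'^{-1}A^\top$ is a $P$-matrix. When $t=0$, this hypothesis implies the $P_0$-condition. When $t\ge1$, the assertion can fail. Take $F(x)=x$, $G(x)=(-x_1+2x_2,\,-2x_1+x_2)$, $A=(1\ \ 0)$ and $B=(0\ \ 1)$. Then $AF'G'^{-1}A^\top=\frac13$, while the second matrix in (4) is $D-1$. Hence $\Psi'(z)$ is singular when $x_1=\lambda=1$. We do not use that theorem.

The following sufficient conditions for (2) are essentially known [16], [24].

**Lemma 4.1.** *The error bound (2) holds at $z^*\in S$ if $F,G$ are affine, if (PD) holds, or if all elements of $\partial\Psi(z^*)$ are nonsingular.*

*Proof.* The last case follows from Clarke's inverse function theorem. In the affine case, $(\min\{a,\lambda\},h)$ is piecewise affine. Its inverse is therefore locally upper Lipschitz [24], and Lemma 2.1 gives (2).

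Under (PD), let $\tilde\Psi$ be formed from the linearizations of $F,G$ at $x^*$, and let $\tilde S$ be its zero set. For $z\in\tilde S$, the vector $v=F'(x^*)(x-x^*)$ lies in $\ker B$, and complementarity gives $v^\top G'(x^*)(x-x^*)\le0$. Thus $x=x^*$, and $\tilde S\subseteq S$. By the affine case, for $z$ near $z^*$,
$$\|x-x^*\|\le\operatorname{dist}(z,\tilde S)\le\kappa\|\tilde\Psi(z)\|\le\kappa r(z)+o(\|x-x^*\|).$$
Absorbing the last term gives $\operatorname{dist}(z,S)\le\operatorname{dist}(z,\tilde S)\le2\kappa r(z)$. □

## 5. Algorithm and Convergence

The first algorithm applies the iteration of [29] to $\Psi_\varepsilon$ and lowers $\varepsilon$ in stages.

**Algorithm 5.1**

*Step 1:* Choose $y=(x,\lambda,\nu)$ and $\sigma,\beta\in(0,1)$. Set $\varepsilon=\frac12$ and $j=1$.

*Step 2:* If $(1+\|F(x)\|+\|\nu\|)\,\|\Psi_\varepsilon(y)\|\le\varepsilon$, record $y^j=y$, halve $\varepsilon$, increase $j$ by one, and repeat Step 2.

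*Step 3:* Take $V\in\partial\Psi_\varepsilon(y)$ and solve $(V^\top V+\|\Psi_\varepsilon(y)\|I)d=-V^\top\Psi_\varepsilon(y)$.

*Step 4:* Find the least integer $m\ge0$ with $f_\varepsilon(y+\sigma^md)\le f_\varepsilon(y)+\beta\sigma^m\nabla f_\varepsilon(y)^\top d$. Replace $y$ by $y+\sigma^md$ and return to Step 2.

A *pass* is either one recording or one execution of Steps 3 and 4. We call the pair $(F,G)$ *monotone* if $(F(x)-F(x'))^\top(G(x)-G(x'))\ge0$ for all $x,x'$, and we introduce one more assumption.

**(A3)** $S$ is nonempty, and either $S$ is bounded or $(F,G)$ is monotone.

**Theorem 5.1.** (a) *Every accumulation point of $\{y^j\}$ belongs to $S$. If only finitely many points are recorded, the $P_0$-condition fails at every accumulation point of the iterates.*

(b) *Under (A1)–(A3), the sequence $\{y^j\}$ is infinite and bounded, and $r(y^j)\to0$.*

*Proof.* (a) The first assertion follows from $\|\Psi_{2^{-j}}(y^j)\|\le2^{-j}$ and continuity in $(\varepsilon,z)$.

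Suppose that $\varepsilon$ is eventually fixed, and let $\bar y$ be an accumulation point. Then $\Psi_\varepsilon(\bar y)\neq0$, since otherwise the test in Step 2 would succeed near $\bar y$. Near any point that is not a zero of $\Psi_\varepsilon$, the matrices in Step 3 are bounded and uniformly positive definite. So the directions are gradient related, and the convergence theorem for the Armijo rule [3, Proposition 1.2.1] gives $\nabla f_\varepsilon(\bar y)=0$. Every $V\in\partial\Psi_\varepsilon(\bar y)$ is therefore singular, and Lemma 2.2 gives the conclusion.

(b) If $\varepsilon$ were eventually fixed, the iterates would stay in a level set of $f_\varepsilon$, which is bounded by Theorem 3.1. This contradicts (a) and (A1). So $\{y^j\}$ is infinite. If $S$ is bounded, then $\{y^j\}$ is bounded by Theorem 3.2.

In the monotone case fix $\bar z\in S$. Write $y^j=(x,\lambda,\nu)$ and $\varepsilon=2^{-j}$. Let $\delta F,\delta G,\delta a,\delta\lambda,\delta\nu$ denote differences between values at $y^j$ and at $\bar z$, and let $C$ denote constants independent of $j$. With $h(y^j)=(h_1,h_2)$, the test in Step 2 gives
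$$0\le\delta F^\top\delta G=\delta a^\top\delta\lambda+h_1^\top\delta\nu+h_2^\top\delta F\le\delta a^\top\delta\lambda+C\varepsilon. \tag{7}$$

By Lemma 2.1, $\min\{a+\varepsilon\lambda,\lambda+\varepsilon a\}=\varepsilon u$ with $\|u\|\le2$. The vectors $a+\varepsilon(\lambda-u)$ and $\lambda+\varepsilon(a-u)$ are nonnegative and orthogonal, and so are $\bar a$ and $\bar\lambda$. With $\omega=\|(a,\lambda)\|$, it follows that
$$0\ge\big(\delta a+\varepsilon(\lambda-u)\big)^\top\big(\delta\lambda+\varepsilon(a-u)\big)\ge\delta a^\top\delta\lambda+\varepsilon\big[\tfrac34\omega^2-C(1+\omega)\big].$$
Together with (7), this bounds $\omega$. Hence $\mathcal R(y^j)$ is bounded, and so is $y^j$ by Theorem 3.1.

In both cases $r(y^j)\to0$ now follows from (a). □

We next accelerate the method. For $z\notin S$ and index sets $P,Q$, let $H_{PQ}(z)=(a_P(x),\lambda_Q,h(z))$ and
$$d(z;P,Q)=\arg\min_d\ \|H_{PQ}(z)+H_{PQ}'(z)d\|^2+r(z)\|d\|^2 .$$
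This L-M step costs one positive definite linear system. Following the identification technique of [8], put
$$P(z)=\{i\mid a_i(x)\le\sqrt{r(z)}\},\qquad Q(z)=\{i\mid\lambda_i\le\sqrt{r(z)}\}.$$
Call $(P,Q)$ *admissible at $z$* if $P\subseteq P(z)$, $Q\subseteq Q(z)$ and $P\cup Q=\{1,\dots,s\}$. Write $r_k=r(z^k)$. A step $d$ at $z^k$ is *$\theta$-acceptable* if
$$\|d\|\le r_k^{\theta}\qquad\text{and}\qquad r(z^k+d)\le\min\{r_k/2,\ r_k^{5/4}\}.$$

**Algorithm 5.2**

*Step 1:* Choose $z^0$, initialize Algorithm 5.1 at $z^0$, and set $k=0$.

*Step 2:* If $r_k=0$, stop.

*Step 3:* If $d=d(z^k;P(z^k),Q(z^k))$ is $\frac34$-acceptable, set $z^{k+1}=z^k+d$ and go to Step 6.

*Step 4:* Examine the pairs admissible at $z^k$ in any order. As soon as some $d=d(z^k;P,Q)$ is $\frac56$-acceptable, set $z^{k+1}=z^k+d$ and go to Step 6.

*Step 5:* Continue Algorithm 5.1 until it records a point $y^j$ with $r(y^j)\le r_k/2$. Set $z^{k+1}=y^j$.

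*Step 6:* Increase $k$ by one and return to Step 2.

After each rejected trial in Step 3 or 4, Algorithm 5.1 is advanced by one pass.

Coupling fast trial steps with a fallback method is a familiar device; see, for example, [4]. The use of two different exponents is what will force Step 4 to become unnecessary.

Step 4 can involve up to $3^{|P(z^k)\cap Q(z^k)|}$ pairs, and the interleaving limits the effect of this. Suppose that a stopping test $r\le\tau<r_0$ is applied to both sequences. Then the total number of linear systems is at most twice the number of passes that Algorithm 5.1 alone needs to meet the test, plus $\lceil\log_2(r_0/\tau)\rceil$.

**Lemma 5.1.** *Let $F',G'$ be locally Lipschitz, and let (2) hold at $z^*\in S$. For every $z\notin S$ near $z^*$ there is an admissible pair whose step $d$ satisfies*
$$\|d\|=O(r(z)),\qquad r(z+d)=O(r(z)^{3/2}),$$
*with constants independent of $z$.*

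*Proof.* Write $r=r(z)$, and choose $\bar z\in S$ with $\|\bar z-z\|\le\kappa r$. Let $\bar P=\{i\mid a_i(\bar x)=0\}$ and let $\bar Q$ be its complement, so that $\bar\lambda_{\bar Q}=0$. Let $\hat a(d),\hat\lambda(d),\hat h(d)$ be the linearizations of $a,\lambda,h$ at $z$. Define
$$q(d)=\|\hat h\|^2+\sum_{i\in\bar P}\big(\hat a_i^2+\min\{0,\hat\lambda_i\}^2\big)+\sum_{i\in\bar Q}\big(\hat\lambda_i^2+\min\{0,\hat a_i\}^2\big)+r\|d\|^2 .$$

This function is strongly convex and continuously differentiable, and $q(\bar z-z)=O(r^4)+O(r^3)$. Its minimizer $d$ therefore satisfies $q(d)=O(r^3)$, and in particular $\|d\|=O(r)$. For real $b,c$ we have $\min\{b,c\}^2\le b^2+\min\{0,c\}^2$. Hence
$$\|\hat h(d)\|^2+\|\min\{\hat a(d),\hat\lambda(d)\}\|^2\le q(d).$$
Taylor's formula and Lemma 2.1 now give $r(z+d)=O(r^{3/2})$.

Put $P=\bar P\cup\{i\mid\hat a_i(d)<0\}$ and $Q=\bar Q\cup\{i\mid\hat\lambda_i(d)<0\}$. At $d$, the function $q$ has the same gradient as the quadratic that defines $d(z;P,Q)$. So $d=d(z;P,Q)$. Finally, $a_i(x)\le Cr$ on $P$ and $\lambda_i\le Cr$ on $Q$ for a fixed constant $C$. The pair is therefore admissible when $r$ is small. □

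The local theorem does not use (A1)–(A3).

**Theorem 5.2.** *Let $F',G'$ be locally Lipschitz, and let (2) hold at $z^*\in S$. There is a neighborhood $U$ of $z^*$ with the following property. Once an iterate of Algorithm 5.2 lies in $U$, Step 5 is never reached again, and the algorithm either stops at a solution or generates an infinite sequence such that*

(a) *$\{z^k\}$ converges Q-quadratically to a point of $S$, which is $z^*$ if $z^*$ is an accumulation point;*

(b) *Step 3 succeeds for all large $k$, so that each of these iterations solves exactly one linear system.*

*Proof.* **Convergence.** By Lemma 5.1, there is $\rho>0$ such that $r\le1$ on the ball of radius $2\rho$ about $z^*$, and Step 3 or 4 succeeds at every nonsolution in this ball. Let
$$U=\{z\mid\|z-z^*\|<\rho,\ 3r(z)^{3/4}<\rho\}.$$
Steps accepted in the ball have length at most $r_k^{3/4}$ and at least halve the residual. Since $(1-2^{-3/4})^{-1}<3$, induction shows that all iterates following one in $U$ remain in the ball. If the sequence is infinite, it converges to some $\hat z\in S$.

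Put $e_k=z^k-\hat z$ and $\delta_k=\|e_k\|$. For large $k$,
$$\delta_k\le3r_k^{3/4},\qquad r_k=O(\delta_k). \tag{8}$$
In particular, $\delta_k=o(\sqrt{r_k})$.

**The trial step of Step 3.** By (8), for large $k$ we have
$$P(z^k)=\{i\mid a_i(\hat x)=0\},\qquad Q(z^k)=\{i\mid\hat\lambda_i=0\},$$
where now $\hat z=(\hat x,\hat\lambda,\hat\nu)$. Let $H$ be the map $H_{PQ}$ for this fixed pair. Then $H(\hat z)=0$, and $r(z)=O(\|H(z)\|)$ near $\hat z$ by Lemma 2.1.

Let $d_k$ be the trial step of Step 3, whether or not it is accepted, and put $\ell_k=H(z^k)+H'(z^k)d_k$. Comparing $d_k$ with $-e_k$ in the defining minimization gives
$$\|\ell_k\|^2+r_k\|d_k\|^2\le O(\delta_k^4)+r_k\delta_k^2\le4r_k\delta_k^2$$
for large $k$. Consequently
$$\|d_k\|\le2\delta_k,\qquad\|\ell_k\|\le2\sqrt{r_k}\,\delta_k,\qquad r(z^k+d_k)=O(\sqrt{r_k}\,\delta_k). \tag{9}$$

**Proof of (b).** Suppose that Step 3 fails for infinitely many $k$. For large such $k$, the step is taken in Step 4. By (8),
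$$\delta_k\le r_k^{5/6}+3r_{k+1}^{3/4}\le r_k^{5/6}+3r_k^{15/16}\le4r_k^{5/6}.$$
Then (9) gives $\|d_k\|\le8r_k^{5/6}$ and $r(z^k+d_k)=O(r_k^{4/3})$. So $d_k$ is $\frac34$-acceptable when $k$ is large, a contradiction.

**Proof of (a).** We now have $e_{k+1}=e_k+d_k$ for large $k$. By (8) and (9), $r_{k+1}=O(\delta_k^{3/2})$, and hence $\delta_{k+1}=O(\delta_k^{9/8})=o(\delta_k)$.

As in the smooth theory [13], [30], the kernel of the Jacobian needs separate attention. Let $E=H'(\hat z)$, and let $\Pi$ be the orthogonal projector onto $\ker E$. The optimality condition for $d_k$ reads
$$r_kd_k+E^\top\ell_k=-(H'(z^k)-E)^\top\ell_k=O(\sqrt{r_k}\,\delta_k^2). \tag{10}$$
Since $\Pi E^\top=0$, applying $\Pi$ gives $\|\Pi d_k\|=O(\delta_k^2/\sqrt{r_k})=o(\delta_k)$. As $e_k=e_{k+1}-d_k$, we obtain
$$\|\Pi e_k\|=o(\delta_k). \tag{11}$$

By (8)–(10), we also have $E^\top\ell_k=O(\delta_k^2)$. Taylor's formula gives $\ell_k=Ee_{k+1}+O(\delta_k^2)$. Thus $E^\top Ee_{k+1}=O(\delta_k^2)$, that is, $\|(I-\Pi)e_{k+1}\|=O(\delta_k^2)$. By (11) at index $k+1$, this norm is at least $\delta_{k+1}/2$ for large $k$. Therefore $\delta_{k+1}=O(\delta_k^2)$. □

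We can now state the main result.

**Theorem 5.3.** *Suppose that (A1)–(A3) hold. For every starting point, each iteration of Algorithm 5.2 is finite. Unless the algorithm stops at a solution, the following statements hold.*

(a) *The sequence $\{z^k\}$ is bounded, and all its accumulation points belong to $S$.*

(b) *If $F',G'$ are locally Lipschitz and (2) holds at one accumulation point, then the whole sequence converges to that point Q-quadratically. All but finitely many iterations solve exactly one linear system.*

*Proof.* Step 4 is finite, and Step 5 ends by Theorem 5.1(b). Every iteration at least halves the residual, so $r_k\to0$. Each $z^k$ is reached from $z^0$, or from a recorded point, by steps of total length at most $\sum_l(r_l^{3/4}+r_l^{5/6})<\infty$. The recorded points are bounded by Theorem 5.1(b), which proves (a). Statement (b) follows from Theorem 5.2. □

**Corollary 5.1.** *From every starting point, Algorithm 5.2 stops at a solution or converges to one Q-quadratically in each of the following cases.*

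(a) *$F,G$ are affine, and (A1) and (A3) hold.*

(b) *The hypotheses of Lemma 3.1(c) hold, and $F',G'$ are locally Lipschitz.*

*Proof.* Apply Lemmas 3.1 and 4.1 and Theorem 5.3. In case (b), the pair is monotone, (PD) holds everywhere, and $S\ne\emptyset$ by [29, Theorem 3.2]. □

## 6. Examples

The following examples compare the hypotheses with earlier ones. In all of them $t=0$. No numerical experiments are reported.

**Example 6.1** (a nonmonotone problem on a nonsimplicial cone). Let $A$ have the rows $(1,0,1)$, $(-1,0,1)$, $(0,1,1)$ and $(0,-1,1)$. Then $\mathcal K=\{v\mid|v_1|,|v_2|\le v_3\}$. Take
$$F(x)=x,\qquad G(x)=\big(\tfrac12\sin(x_3-1),\ 0,\ x_3-1\big)^\top .$$
With $e=(0,0,1)^\top$ and $g=(\frac12\cos(x_3-1),0,1)^\top$, we have $G'(x)=ge^\top$.

The matrix $W=A^\top DA$ is positive definite. The vector $\xi=W^{-1}e$ satisfies $\xi_3>0$ and $(D_1+D_2)\xi_1=(D_2-D_1)\xi_3$, so $|\xi_1|<\xi_3$. Hence
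$$\det N(x,D)=(1+g^\top\xi)\det W>0 .$$
Thus (A1) holds, and (A2) follows from Lemma 3.1(b).

The condition $G(x)\in\mathcal K^\circ$ forces $x_3\ge1$. For such $x\in\mathcal K$ we have $x^\top G(x)\ge\frac12x_3(x_3-1)$. It follows that
$$S=\{(x,\lambda)\mid |x_1|,|x_2|\le1,\ x_3=1,\ \lambda=0\}.$$
Near $S$,
$$\tfrac14|x_3-1|\le|x^\top G(x)|=|a^\top\lambda+O(r)|=O(r).$$
The third component of $h$ then gives $\sum_i\lambda_i=O(r)$. Since $a_i,\lambda_i\ge-2r$, the error bound (2) follows.

Theorem 5.3 therefore gives finite or Q-quadratic convergence from every starting point. At each solution, $G'$ is singular and indefinite. No solution is isolated, and those on the boundary of the square are degenerate. None of the rate theorems in [29] applies.

**Example 6.2** (both Jacobians singular). Let $A=I\in R^{2\times2}$, $F(x)=(x_1,1+x_1^2)$ and $G(x)=(1,x_2)$. Both Jacobians are singular everywhere. Nevertheless $\det N(x,D)=D_1$, the map $\Theta(x)=(1+x_1,\,1+x_1^2+x_2)$ is coercive, and $S$ is a single point. So (A1)–(A3) hold.

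**Example 6.3** (no branchwise error bound). Let $A=(1\ \ 0)$, $F(x)=x$ and $G(x)=(x_1-x_2^2,0)$. Then $S=\{x_1=x_2^2,\ \lambda=0\}$. Since
$$|x_1-x_2^2|=|\min\{x_1,x_1-x_2^2\}|\le3r,\qquad|\lambda|\le4r,$$
the error bound (2) holds, and Theorem 5.2 applies at the origin.

The branch $\{x_1=0,\ \lambda\ge0,\ h=0\}$ consists of the origin alone. The point $(x_1,x_2,\lambda)=(0,\tau,0)$ has residual $\tau^2$ for this branch but distance $|\tau|$ from it. So the piecewise error bound of [14] fails. The same points show that the reduced system $x_1=\lambda=0$, $h=0$ has no local error bound.

## 7. Discussion

The $P_0$-condition replaces positive definiteness in the theory of the GNCP over a polyhedral cone, and under (SC) it is sharp in the sense of Theorem 4.1. Together with (A2) and (A3), it yields bounded iterates from every starting point. For locally Lipschitz Jacobians, the quadratic rate then needs only the local error bound.

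Some limitations remain. The results of Section 5 concern a modification of the method of [29]; for the original method we obtain only Corollary 4.1. The rate in Theorem 5.2 is asymptotic. The search in Step 4 is used only finitely often there, but we have no polynomial bound on its cost.

Solvability alone also does not keep the regularized solutions bounded. For $A=I$, $F(x)=x$ and $G(x)=(x_2-1,0)$, assumptions (A1) and (A2) hold and $S\neq\emptyset$, yet the zero of $\Psi_\varepsilon$ has $x=(1/\varepsilon,0)$. It would be useful to know how far (A3) can be relaxed for general polyhedral cones.
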